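# Data-Driven Risk-Averse Two-Stage Stochastic Programs with the Kolmogorov Metric: The Size of Linear Reformulations

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk-averse two-stage program whose confidence set is a Kolmogorov ball can be written as a single minimization once the ball is described by linear constraints. For $N$ scenarios on the line, $O(N)$ inequalities suffice. We determine how many are needed in a fixed dimension $n\ge3$, allowing arbitrary auxiliary variables. The scenarios are independent draws from a density that is bounded below on some cube, and the ball is centered at their empirical distribution. For an exact reformulation and any sufficiently small radius, the answer is $\Theta(N^{n/2})$ with high probability. If the radius has the usual order $N^{-1/2}$ and may be inflated by a fixed factor $1+\epsilon$, with $0<\epsilon\le1/(48n^3)$, the answer is $N^{\max\{1,n/4\}+o(1)}$ in probability. Within this tolerance, nearly linear size is therefore possible if and only if $n\le4$. The lower bounds use no complexity assumption, and the upper bounds hold for every scenario set and reference distribution.

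**Keywords:** stochastic program, Kolmogorov metric, risk-averse, extended formulation, lower bound

## 1 Introduction

Zhao and Guan [18] study the data-driven risk-averse two-stage stochastic program

$$
\text{(RA-SP)}\qquad \min_{x\in X}\ c^Tx+\max_{p\in\mathcal D_\theta}\sum_{k=1}^N p_kQ(x,\xi^k),
$$

written here for finitely many scenarios $\xi^1,\dots,\xi^N\in\mathbb R^n$. The confidence set $\mathcal D_\theta$ is a ball of radius $\theta$, in a ζ-structure metric, around a reference distribution $p^0$. They solve the problem by describing this ball with linear constraints.

For the Uniform (Kolmogorov) metric, their reformulation (FR-U) bounds the partial sums of $p-p^0$ along a list of the scenarios. These $O(N)$ inequalities describe the ball when the scenarios are totally ordered, as they are for $n=1$. In higher dimensions, the definition of the metric gives a constraint for each of up to $(N+1)^n$ orthants. Linear programs that list orthants also occur in scenario reduction [9]. We ask how closely the size of (FR-U) can be approached by any linear reformulation.

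One line of earlier work concerns algorithms that evaluate the distance between two given distributions. This is a weighted depth problem, which Chan [5], improving on Overmars and Yap [14], solves in time $O(N^{n/2})$ for $n\ge3$. Backurs, Dikkala, and Tzamos [1], adapting [4], show that the exponent for weighted depth is optimal under a conjecture on weighted cliques. Jacobs, Namjoo, and Phillips [10] compute the distance, up to sampling error, in nearly linear time for $n\le4$. These results do not settle our question. The hardness results are conditional and concern designed instances. An approximation algorithm may sparsify its input, whereas a reformulation must be fixed before $p$ is known.

A second line gives unconditional lower bounds for linear programs through nonnegative factorizations [17, 7, 2]. The closest results are the bounds for parameterized problems in [8] and those for pattern matrices and lopsided disjointness in [12, Section 7]. We use the same framework, but we must find the hard matrix inside a small ball built on random data.

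In this paper, the size of a reformulation is its number of inequalities, and $n$ is fixed. The lower bounds assume that the scenarios are independent draws from a density bounded below on some cube, each with reference mass $1/N$. The upper bounds need neither assumption. We obtain the following results.

1. For $n\ge3$ and every sufficiently small radius, an exact reformulation needs $\Omega(N^{n/2})$ inequalities, except with exponentially small probability. Chan's recursion, written as a linear program, attains this order.

2. For $n\ge2$, $0<\theta\le1$, and fixed $\epsilon,\delta>0$, we construct a set between $\mathcal D_\theta$ and $\mathcal D_{(1+\epsilon)\theta}$ with a reformulation of size $5N+O(N^\delta\theta^{-n/2})$.

3. For $n\ge2$, $\epsilon\le1/(48n^3)$, and $N^{-1/2}\le\theta\le1$, every such set needs $\Omega(N+\theta^{-n/2})$ inequalities, with any prescribed confidence. The construction is then optimal up to the factor $N^\delta$.

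Section 2 gives the definitions and three tools. Section 3 treats exact reformulations, Section 4 treats approximate ones, and Section 5 concludes.

## 2 The Confidence Set and Its Reformulations

### 2.1 Definition

Throughout, $n\ge2$ and $N\ge2$. Let $O_z(t)=\mathbf 1[z\le t]$, with the componentwise order, and let $\|\cdot\|$ be the supremum norm in $t$. For $w\in\mathbb R^N$, put $F_w=\sum_kw_kO_{\xi^k}$. Then

$$
\mathcal D_\theta=\Big\{p\ge0:\ \sum_kp_k=1,\ \|F_{p-p^0}\|\le\theta\Big\}.
$$

A set $P$ has a *reformulation of size $r$* if it is an affine image of a polyhedron defined by $r$ inequalities and any number of equations. Let $L(\theta,\epsilon)$ be the least such size over all $P$ with

$$
\mathcal D_\theta\subseteq P\subseteq\mathcal D_{(1+\epsilon)\theta}. \tag{1}
$$

Using $P$ in (RA-SP) gives a value between the optimal values for the two radii. Section 4.3 of [18] also obtains bounds by changing the radius.

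This definition includes reformulations in dual form. Suppose the vector $Q$ of recourse values enters a linear program $\min\{b^Ty:Ay\ge BQ,\ A'y=B'Q\}$ with $r$ inequalities, whose value lies between the two worst-case expectations for every $Q$. By duality, that value is the support function of a set that satisfies (1) and has a reformulation of size $r$.

For upper bounds, we replace each coordinate by its rank, which does not change $\mathcal D_\theta$. Thus $\xi^k\in\{1,\dots,N\}^n$, and $t$ ranges over $T=\{0,\dots,N\}^n$.

For lower bounds, we use the following hypothesis.

**(H)** The scenarios are independent draws from a density $f$ that is bounded below by a positive constant on some cube, and $p^0_k=1/N$ for all $k$.

Every continuous density qualifies. After increasing affine changes of the coordinates, we may assume that $f\ge f_0>0$ on $[0,4]^n$.

### 2.2 Three Tools

An *$r$-cone* is the set of nonnegative combinations of at most $r$ fixed nonnegative functions. The first lemma is the factorization theorem of [17, 2] in the form we need.

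**Lemma 1.** *Let $\theta'=(1+\epsilon)\theta$.*

*(a) The functions $\theta'-F_{p-p^0}$, $p\in\mathcal D_\theta$, lie in a common $(L(\theta,\epsilon)+1)$-cone.*

*(b) If the functions $\theta'\pm F_{p-p^0}$, $p\in\mathcal D_\theta$, lie in a common $r$-cone, then $L(\theta,\epsilon)\le2r+N$.*

*Proof.* For each $t$, the inequality $\theta'-F_{p-p^0}(t)\ge0$ is valid on the lifted polyhedron. By Farkas' lemma, its left side is a nonnegative combination of the constant $1$ and the slacks of that polyhedron. The multipliers, as functions of $t$, generate the cone in (a).

For (b), impose $p\ge0$ and $\sum_kp_k=1$, and equate each of the two functions to a combination of the generators with nonnegative variable coefficients. □

The second lemma controls sampling errors.

**Lemma 2.** *If $(z^l,\omega_l)$, $l=1,\dots,K$, are i.i.d. in $\mathbb R^n\times[-1,1]$, then*

$$
\mathbb E\Big\|\frac1K\sum_l\omega_lO_{z^l}-\mathbb E[\omega_1O_{z^1}]\Big\|\le\frac{C_n}{\sqrt K}.
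$$

*Proof.* Kiefer [11] shows that the Kolmogorov distance between a distribution and a $K$-point sample exceeds $s/\sqrt K$ with probability at most $Ce^{-s^2}$, where $C$ depends only on the dimension. Replace $\omega_l$ by a random sign $\sigma_l$ with conditional mean $\omega_l$. By Jensen's inequality, this does not decrease the left side. Since

$$
\sigma O_z(t)=\mathbf 1[z\le t,\ \sigma\le1]-2\cdot\mathbf 1[z\le t,\ \sigma\le-1],
$$

Kiefer's bound in dimension $n+1$ applies. □

The third lemma underlies both lower bounds. Its matrix is that of [7], and its weights follow Razborov's argument [15] in the hyperplane separation form of [16]. For a ground set of size $q$, the related bounds in [12] are powers of $q/\log q$. A decomposition into sunflowers avoids the logarithm.

**Lemma 3.** *Let $\mathcal A$ be a family of $n$-element subsets of a finite set $U$, and let $x$ be a uniformly random subset of $U$. Fix an $r$-cone of functions on $\mathcal A$. Suppose that, with probability at least $1-2^{-n-1}$, it contains a function $M_x$ such that*

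$$
0\le M_x(a)-(|a\cap x|-1)^2\le\frac1{8n}\qquad\text{for all }a\in\mathcal A.
$$

*Then $r\ge c_n|\mathcal A|$, where $c_n>0$ depends only on $n$.*

*Proof.* Set $M_x=0$ for the exceptional $x$. Let $\psi(a,x)$ equal $1$ if $|a\cap x|=0$, equal $-2$ if $|a\cap x|=1$, and equal $0$ otherwise. Then

$$
\sum_a\mathbb E[\psi(a,x)M_x(a)]\ge|\mathcal A|\Big(2^{-n-1}-\frac{2n2^{-n}}{8n}\Big)=2^{-n-2}|\mathcal A|. \tag{2}
$$

The matrix $M_x(a)$ is a sum of $r$ nonnegative matrices of rank at most one, each with entries at most $n^2$. Taking level sets of the two factors shows that each is $n^2$ times a convex combination of indicators of product sets. The left side of (2) is therefore at most

$$
rn^2\max_{\mathcal F\subseteq\mathcal A}\ \mathbb E\Big(\sum_{a\in\mathcal F}\psi(a,x)\Big)_+ .
$$

It remains to bound this maximum in terms of $n$.

A sunflower is a family whose members consist of a common kernel and pairwise disjoint nonempty petals. By Erdős and Rado [6], any family of more than $n!\,m^n$ sets of size $n$ contains a sunflower with $m+1$ members. Partition $\mathcal F$ by repeatedly removing a largest sunflower. When a sunflower with $m$ members is first removed, at most $n!\,m^n$ sets are present. Hence at most $n!\,m^{n-1}$ parts have exactly $m$ members.

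Consider such a part, with petals of size $s\ge1$. If $x$ meets the kernel, the sum of $\psi$ over the part is nonpositive. Conditionally on $x$ missing the kernel, the sum has $m$ independent terms in $[-2,1]$, each with mean $2^{-s}(1-2s)\le-2^{-n}$. By Hoeffding's inequality, its expected positive part is at most $m\exp(-2m/(9\cdot4^n))$. The maximum is thus at most

$$
n!\sum_{m\ge1}m^n\exp\big(-2m/(9\cdot4^n)\big)<\infty. \qquad\square
$$

In both applications, $U=\{1,\dots,n\}\times\{1,\dots,q\}$, and $x_{i,l}$ indicates whether $(i,l)\in x$. A vector $a\in\{1,\dots,q\}^n$ is identified with the set $\{(i,a_i):i\le n\}$. We divide $[2,3)$ into equal half-open intervals $I_1,\dots,I_q$ and let $t^a$ be the center of $\prod_iI_{a_i}$.

## 3 Exact Case

In this section $\epsilon=0$. We answer two questions:

(1) How can the orthant constraints be combined into a smaller system?

(2) Why can no reformulation be smaller still?

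### 3.1 Reformulation

The next two lemmas adapt the cutting and simplification steps of Chan [5]. We allow an error in the second, for use in Section 4.

A *box* is a set $V=\prod_iV_i\subseteq T$ whose sides $V_i=[a_i,b_i)$ are integer intervals. A number $z$ *splits* $[a,b)$ if $a<z<b$. Scenario $k$ is *active* in $V$ if $\xi^k_i$ splits $V_i$ for at least two indices $i$. Let $A(V)$ be the set of active scenarios. All scenarios are active in $T$.

A *box tree* has root $T$, and the children of each node partition that node into boxes.

**Lemma 4.** *For every probability vector $\mu$, there is a box tree of any prescribed depth, with at most two children per node, such that every node $V$ of depth $\ell$ satisfies $\mu(A(V))\le2n^22^{-2\ell/n}$.*

*Proof.* At depth $\ell$, give coordinate $i$ the label $\lambda_i\in\{1,\dots,n\}$ with $\lambda_i\equiv i-\ell\pmod n$. Define the potential of $V$ as the sum of $\mu_k2^{(\lambda_i+\lambda_j)/n}$ over all $k$ and $i<j$ such that $\xi_i^k$ splits $V_i$ and $\xi_j^k$ splits $V_j$. It is at least $\mu(A(V))$, and it is at most $2n^2$ at the root.

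Cut the side with label $1$ at a weighted median of the terms involving that coordinate. If there are no such terms, let $V$ be its own only child. In either child, at most half of the weight of these terms survives, and relabeling multiplies it by $2^{(n-2)/n}$. Relabeling multiplies every other term by $2^{-2/n}$. Hence the child's potential is at most $2^{-2/n}$ times that of $V$. □

Let $W$ be a child of $V$ in any box tree, and let $k\in A(V)\setminus A(W)$. On $W$, the function $O_{\xi^k}$ either vanishes or equals $\mathbf 1[\xi_i^k\le t_i]$ for some $i$. In the latter case, put $k$ into a set $A_i(W)$ for one such $i$. For $w\in\mathbb R^N$, define

$$
G_V=\sum_{k\in A(V)}w_kO_{\xi^k},\qquad
\phi_{W,i}(t_i)=\sum_{k\in A_i(W)}w_k\mathbf 1[\xi^k_i\le t_i].
$$

Then $G_T=F_w$, and $G_V=G_W+\sum_i\phi_{W,i}$ on $W$.

**Lemma 5.** *Let $\|F_w\|\le\theta$ and $\kappa\ge0$. Partition every side $V_i$ of every node into intervals, called pieces. Suppose that, for each piece, the scenarios of $A(V)$ whose $i$th coordinate splits it have $\sum|w_k|\le\kappa$. Then there are functions $u_{V,i}$ on $V_i$, constant on pieces and zero at the root, such that:*

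*(a) $u_{W,i}\ge u_{V,i}+\phi_{W,i}$ on $W_i$ whenever $W$ is a child of $V$;*

*(b) $-\theta\le\sum_iu_{V,i}(t_i)+G_V(t)\le\theta+\ell n\kappa$ on every node $V$ of depth $\ell$;*

*(c) $\max u_{V,i}-\min u_{V,i}\le2\theta+\ell n\kappa$ for every node $V$ of depth $\ell$.*

*Proof.* Let $u_{W,i}(t_i)$ be the maximum of $u_{V,i}+\phi_{W,i}$ over the piece of $W_i$ containing $t_i$. This gives (a) and, by induction, the lower bound in (b).

Let $t_i'$ attain the maximum for each $i$. Then $t'\in W$ and $|G_W(t)-G_W(t')|\le n\kappa$. Hence

$$
\sum_iu_{W,i}(t_i)+G_W(t)\le\sum_iu_{V,i}(t'_i)+G_V(t')+n\kappa,
$$

and the upper bound follows by induction.

For (c), set $t_j=a_j$ for all $j\ne i$. Every active scenario has $\xi^k_j>a_j$ for some $j\ne i$, so $G_V(t)=0$. Now vary $t_i$ in (b). □

Suppose that all leaves have depth $m$, and let $V^0,\dots,V^m$ be the nodes containing $t$. Telescoping gives

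$$
\begin{aligned}
\theta+mn\kappa-F_w={}&\sum_{\ell=1}^m\sum_{i=1}^n\big[u_{V^\ell,i}-u_{V^{\ell-1},i}-\phi_{V^\ell,i}\big]\\
&+\Big[\theta+mn\kappa-\sum_iu_{V^m,i}-G_{V^m}\Big]
\end{aligned}\tag{3}
$$

at $t$. By Lemma 5, every bracket is nonnegative.

**Proposition 1.** *For all scenarios, all $p^0$, and all $\theta>0$, we have $L(\theta,0)=O(N^{n/2})$ if $n\ge3$, and $L(\theta,0)=O(N\log N)$ if $n=2$. The constants depend only on $n$.*

*Proof.* Apply Lemma 4 with uniform $\mu$ and the least depth $m$ such that $2n^2N2^{-2m/n}<1$. Then $2^m=O(N^{n/2})$, and no leaf has an active scenario. Form the pieces by cutting each side at the coordinates of the active scenarios. They do not depend on $w$, and we may take $\kappa=0$.

In (3), the bracket for a child $W$ of $V$ and a coordinate $i$ is constant on $\{t\in W:t_i\in I\}$ for each piece $I$ of $V_i$. The last bracket is constant on each leaf. The indicators of these sets therefore generate $\theta-F_w$ whenever $\|F_w\|\le\theta$. Their number is at most

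$$
2^m+\sum_{\ell=1}^mn2^\ell\big(1+2n^2N2^{-2(\ell-1)/n}\big),
$$

which has the stated order. Apply Lemma 1(b). □

### 3.2 Lower Bound Analysis

As in the clique reductions of [4, 1], we encode a function of $n$ indices by its pairwise terms. Random scenarios are not aligned on a grid, so they cannot reproduce the indicator of a grid cell. A one-sided substitute will suffice.

**Theorem 1.** *Let $n\ge3$ and assume (H). There are $c,C>0$, depending only on $n$ and $f_0$, such that for all large $N$, with probability at least $1-e^{-cN}$,*

$$
cN^{n/2}\le L(\theta,0)\le CN^{n/2}\qquad\text{for all }0<\theta\le f_0/2.
$$

*Proof.* The upper bound is Proposition 1. For the lower bound, let $q=\lfloor c_1\sqrt N\rfloor$, where $c_1>0$ is a small constant.

*Step 1: a substitute for a cell.* A cell is a set $\{t:t_i\in I_l,\ t_j\in I_{l'}\}$ with $i<j$. Use local coordinates in which $I_l\times I_{l'}$ is $[0,5)^2$, and consider the squares

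$$
(1,2)\times(1,2),\quad(3,4)\times(0,1),\quad(0,1)\times(3,4),\quad(4,5)\times(4,5).
$$

Extend each square to a region of $\mathbb R^n$ by requiring the other, unscaled, coordinates to lie in $(0,1)$. The cell is *good* if each region contains a scenario. In that case choose such scenarios $z^1,\dots,z^4$, in the order listed, and put

$$
b=O_{z^1}-O_{z^2}-O_{z^3}+O_{z^4}.
$$

On $\{t:t_1,\dots,t_n\ge1\}$, the function $b$ is at most the indicator of the cell. Indeed, if $t\ge z^4$, all four terms are present and $b(t)=0$. Otherwise $b(t)\le1$, and $b(t)>0$ requires $t\ge z^1$, $t\not\ge z^2$, and $t\not\ge z^3$. These conditions put both local coordinates in $(1,4)$.

At every center $t^a$, the function $b$ equals the indicator of the cell. This follows by substitution, since the local coordinates of $t^a$ belong to $2.5+5\mathbb Z$.

*Step 2: most cells are good.* The $4\binom n2q^2$ regions are disjoint, and each has probability at least $f_0/(25q^2)$. For small $c_1$, the expected number of empty regions is at most $q^2/4$. Changing one scenario changes this number by at most one. By the bounded differences inequality, it is at most $q^2/2$, except with exponentially small probability.

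Each cell contains $q^{n-2}$ centers. Thus the family $\mathcal A$ of those $a$ whose center lies only in good cells has at least $q^n/2$ members. Except with exponentially small probability, there is also a scenario $\xi^-\in(1,2)^n$, and there are at least $f_0N/2$ scenarios in $(3,4)^n$.

*Step 3: distributions in the ball.* Let $e\in\mathbb R^N$ put mass $1$ on $\xi^-$ and spread mass $-1$ equally over the scenarios in $(3,4)^n$. Then $0\le F_e\le1$, and $F_e(t^a)=1$ for all $a$. Moreover, $F_e(t)=1$ implies that all coordinates of $t$ exceed $1$.

For bits $y,y'$, define $\pi(y,y')=2-2yy'+(y+y')/(n-1)\ge0$, and put $\sigma=n^2-n+1$. Expansion gives

$$
\sigma-\sum_{i<j}\pi(y_i,y_j)=\Big(\sum_iy_i-1\Big)^2,\qquad y\in\{0,1\}^n. \tag{4}
$$

For $x\subseteq U$, let $B_x$ be the sum of $\pi(x_{i,l},x_{j,l'})\,b$ over all good cells. Step 1, the nonnegativity of $\pi$, and (4) give $B_x\le\sigma$ wherever $F_e=1$. Let $w^x$ be the coefficient vector of

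$$
F_{w^x}=(\theta-\alpha\sigma)F_e+\alpha B_x,
$$

where $\alpha>0$ is small. Its entries sum to zero.

Where $F_e=1$, we have $F_{w^x}\le\theta$. Elsewhere $F_e\le1-1/N$, so the same bound holds for small $\alpha$. For small $\alpha$ we also have $F_{w^x}\ge-\theta$ and $p^0+w^x\ge0$; on $(3,4)^n$, the latter uses $\theta\le f_0/2$. Hence one $\alpha>0$ gives $p^0+w^x\in\mathcal D_\theta$ for all $x$.

*Step 4: conclusion.* For $a\in\mathcal A$, (4) gives $\theta-F_{w^x}(t^a)=\alpha(|a\cap x|-1)^2$. Lemmas 1(a) and 3 yield $L(\theta,0)+1\ge c_nq^n/2$. □

## 4 Approximate Case

We now answer the same two questions for a fixed $\epsilon>0$.

### 4.1 Reformulation

We stop the tree when the active scenarios have mass $O(\theta)$, which leaves $O(\theta^{-n/2})$ leaves. The difficulty is that $p$ can concentrate mass of order $\theta$ on any scenario. The pieces of Lemma 5 must then depend on $p$, while the generators in Lemma 1 cannot.

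The next lemma resolves this conflict. It uses Maurey's sampling argument and the idea, familiar from communication complexity [13], of comparing numbers by using hashes to locate their first different digit.

**Lemma 6.** *Let $\Lambda,\eta,\delta>0$. There are functions $\tilde O_z$ on $T$, for $z\in T$, with $\|\tilde O_z-O_z\|\le\eta$ and the following property. For every box $J$, one $CN^\delta$-cone of functions on $J$ contains*

$$
c+\eta+\sum_z\gamma_z\tilde O_z
$$

*whenever $\sum_z|\gamma_z|\le\Lambda$ and $c+\sum_z\gamma_zO_z\ge0$ on $J$. Here $C$ depends only on $n,\Lambda,\eta,\delta$.*

*Proof.* Choose an integer $K$ with $C_n\Lambda/\sqrt K\le\eta/2$, and put $K'=K+2$. Then choose integers $d$ and $R$ with

$$
(nK'+3)/d\le\delta,\qquad 3(1+\Lambda)ndK'^2/R\le\eta/2.
$$

Write the numbers $0,\dots,N+1$ with $d$ digits in base $B=\lceil(N+2)^{1/d}\rceil$. A point then has $nd$ digit positions.

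By [3], there is a family of at most $4B^2$ maps $h$ from digits to $\{1,\dots,R\}$ such that any two distinct digits have the same image with probability at most $1/R$, for uniformly random $h$. Two points *collide* at a position if their digits there differ but have the same image.

For numbers $y$ and $z$, define $c_h(y,z)$ as follows. Find the most significant position at which their hashed digits differ. Return $1$ if the true digit of $y$ there is the larger one, and $0$ otherwise. If there is no such position, return $1$. Without a collision, $c_h(y,z)=\mathbf 1[z\le y]$. Therefore

$$
\tilde O_z(t)=\mathbb E_h\prod_ic_h(t_i,z_i)
$$

differs from $O_z(t)$ by at most $nd/R\le\eta$.

Write $J=\prod_i[a_i,b_i)$. An *atom* is a subset of $J$ specified by a map $h$, the hashed values of all digits of $t$, and the true digits in at most $nK'+1$ positions. The number of atoms is at most

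$$
4B^2R^{nd}(ndB+1)^{nK'+1}=O(N^\delta).
$$

Let $\omega_h(t)$ indicate that $c_h(t_i,a_i)=0$ or $c_h(t_i,b_i)=1$ for some $i$. On $J$ we have $\mathbb E_h\omega_h\le2nd/R$. Our generators are the indicators of the atoms and the function $2nd/R-\mathbb E_h\omega_h$. Their cone contains the nonnegative constants and every nonnegative function of a single digit.

*The case of at most $K$ terms.* Let $g=c+\sum_z\gamma_zO_z$ satisfy the hypotheses and have at most $K$ nonzero $\gamma_z$. Let $Z$ consist of the corresponding points $z$ and the corners $a,b$. Fix $h$, and put

$$
g_h(t)=c+\sum_z\gamma_z\prod_ic_h(t_i,z_i).
$$

A position is *read* if its true digit is used in some $c_h(t_i,z_i)$ with $z\in Z$. At most $nK'$ positions are read, and the hashed digits of $t$ determine which.

Let $X_h(t)$ count the collisions between $t$ and members of $Z$, and let $X'_h(t)$ count those at read positions. Let $Y_h$ count the collisions among members of $Z$. The hashed digits and the read digits partition $J$ into atoms on which $g_h$, $\omega_h$, and $X_h'$ are constant. We claim that

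$$
g_h+\Lambda(\omega_h+X_h'+Y_h)\ge0\quad\text{on }J. \tag{5}
$$

Since $g_h\ge g-\Lambda\ge-\Lambda$, we need only consider $t$ with $\omega_h(t)=X_h'(t)=Y_h=0$. Form $t'$ from $t$ as follows. At each unread position, if a member of $Z$ has a digit with the same hash, substitute that digit. This is unambiguous because $Y_h=0$.

For $z\in Z$, the point $t'$ has the digit of $z$ wherever the hashes of $t$ and $z$ agree. At read positions this follows from $X'_h(t)=0$. At the first position of a coordinate where the hashes differ, $t'$ has the digit of $t$, since that position is read. Thus

$$
c_h(t_i,z_i)=\mathbf 1[z_i\le t_i']\qquad\text{for all }z\in Z\text{ and all }i.
$$

Now $\omega_h(t)=0$ gives $t'\in J$, so $g_h(t)=g(t')\ge0$. This proves (5).

The left side of (5) therefore belongs to the cone. So does $X_h-X'_h$, which is a sum of indicators of atoms. Add these two functions, the second multiplied by $\Lambda$, and average over $h$. The functions

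$$
\frac{2nd}R-\mathbb E_h\omega_h,\qquad\frac{ndK'}R-\mathbb E_hX_h,\qquad\frac{ndK'^2}R-\mathbb E_hY_h
$$

also belong to the cone; the middle one is a sum of nonnegative functions of single digits. Adding $\Lambda$ times each, and then a nonnegative constant, shows that $\mathbb E_hg_h+\eta/2$ belongs to the cone.

*The general case.* Let $\Lambda_0=\sum_z|\gamma_z|>0$. Draw $z^1,\dots,z^K$ independently with probabilities $|\gamma_z|/\Lambda_0$, and put

$$
\hat g=c+\frac{\Lambda_0}K\sum_l\operatorname{sgn}(\gamma_{z^l})O_{z^l},\qquad\Delta=\|\hat g-g\|.
$$

The first case applies to $\hat g+\Delta$. The coefficients of $\hat g$ have means $\gamma_z$, and Lemma 2 gives $\mathbb E\Delta\le\eta/2$. Averaging over the sample completes the proof. □

**Proposition 2.** *Let $n\ge2$ and $\epsilon,\delta>0$. For all scenarios, all $p^0$, and all $0<\theta\le1$,*

$$
L(\theta,\epsilon)\le5N+CN^\delta\theta^{-n/2},
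$$

*where $C$ depends only on $n,\epsilon,\delta$.*

*Proof.* We may assume $\epsilon\le1$. By Proposition 1, we may also assume $\theta\ge1/N$.

We use the following observation twice. If the values splitting an interval have total weight $S$, the interval can be cut into at most $1+S/\kappa$ intervals, each split by weight at most $\kappa$. To do so, scan from the left and cut whenever the weight accumulated since the last cut exceeds $\kappa$.

*Step 1: a partition independent of $p$.* Put

$$
m=\lceil n/\delta\rceil,\qquad s=1+\Big\lfloor\frac n{2m}\log_2\frac1\theta\Big\rfloor .
$$

Then $\theta^{-n/2}\le2^{ms}\le2^m\theta^{-n/2}$ and $2^s\le2N^{\delta/2}$. Apply Lemma 4 with $\mu=p^0$, and retain only the depths $0,s,\dots,ms$. The resulting tree has depth $m$. At depth $\ell$ it has at most $2^{\ell s}$ nodes, each with $p^0(A(V))\le2n^22^{-2\ell s/n}$. In particular, $p^0(A(V))\le2n^2\theta$ at the leaves.

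Cut each side $V_i$ into at most $1+p^0(A(V))/\theta$ intervals, called *slices*, each split by active scenarios of $p^0$-mass at most $\theta$. We use two kinds of *blocks*:

- the nonempty boxes $\{t\in W:t_i\in I\cap I'\}$, where $W$ is a child of $V$, and $I,I'$ are slices of $V_i,W_i$;
- the products of slices of a leaf.

The number of blocks is at most

$$
\sum_{\ell=1}^mn2^{\ell s}\Big(2+\frac{4n^22^{-2(\ell-1)s/n}}\theta\Big)+(1+2n^2)^n2^{ms}
=O(2^s2^{ms})=O(N^{\delta/2}\theta^{-n/2}).
$$

*Step 2: local mass bounds.* Let $p\in\mathcal D_\theta$ and $w=\pm(p-p^0)$. Suppose a set $E$ of scenarios is defined by interval conditions on two coordinates. Inclusion and exclusion give $|(p-p^0)(E)|\le4\theta$. Since $|w_k|\le(p_k-p_k^0)+2p_k^0$, it follows that

$$
\sum_{k\in E}|w_k|\le4\theta+2p^0(E).
$$

The active scenarios splitting a slice form a union of $n-1$ such sets. Those active in a leaf form a union of $\binom n2$ such sets. In both cases,

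$$
\sum|w_k|\le\Gamma\theta,\qquad\Gamma=4n^4. \tag{6}
$$

Put $\kappa=\epsilon\theta/(3mn)$. Cut each slice into at most $1+\Gamma\theta/\kappa$ pieces satisfying the hypothesis of Lemma 5. These pieces may depend on $w$. Identity (3) then holds, with $mn\kappa=\epsilon\theta/3$.

*Step 3: expansions.* We regard $\mathbf 1[z\le t_i]$ as an orthant indicator whose other thresholds are zero. Fix the following expansions.

- On each slice of $V_i$, write $u_{V,i}$ as a constant plus its jumps. There are at most $\Gamma\theta/\kappa$ jumps, each of size at most $3\theta$ by Lemma 5(c).
- For a child $W$ of $V$, on each slice of $V_i$, write $\phi_{W,i}$ as a constant plus the terms whose scenarios split that slice.
- On a leaf $V$, use the definition of $G_V$.

By (6), on its block each bracket of (3) is a constant plus a combination of orthant indicators. The total absolute coefficient is at most $\Lambda\theta$, where $\Lambda=10mn^2\Gamma/\epsilon$.

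Apply Lemma 6 with this $\Lambda$, with exponent $\delta/2$, and with $\eta=\epsilon/(3(mn+1)\Gamma)$. Replace $O$ by $\tilde O$ in all the expansions. Each $u_{V,i}$ has the same expansion in both brackets in which it occurs, so these terms still cancel. Let $\tilde F_w$ be the sum of the modified terms $\phi_{V^\ell,i}$ and $G_{V^m}$. Lemma 6, scaled by $\theta$, shows that

$$
\theta+\epsilon\theta/3+(mn+1)\eta\theta-\tilde F_w \tag{7}
$$

lies in the sum of the cones of the blocks, with generators extended by zero. This sum has $O(N^\delta\theta^{-n/2})$ generators and does not depend on $w$.

*Step 4: removing the bias.* At a given $t$, each scenario occurs in at most one of the terms $\phi_{V^\ell,i}$ and $G_{V^m}$. Let $\chi_k(t)$ indicate that its indicator was replaced there. Then

$$
\tilde F_w-F_w=\sum_kw_ke_k,\qquad|e_k|\le\eta\chi_k.
$$

The functions $e_k$ and $\chi_k$ do not depend on $w$, because the tree and the slices do not.

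Add the $2N$ nonnegative generators $\eta\chi_k\pm e_k$ and the indicators of the blocks. We have

$$
\begin{aligned}
(mn+1)\Gamma\eta\theta+\tilde F_w-F_w={}&\sum_k|w_k|\big(\eta\chi_k+\operatorname{sgn}(w_k)e_k\big)\\
&+\eta\Big((mn+1)\Gamma\theta-\sum_k|w_k|\chi_k\Big).
\end{aligned}\tag{8}
$$

By (6), the last parenthesis is a sum of $mn+1$ terms, one per bracket, each nonnegative and constant on the blocks of that bracket. Hence (8) lies in the enlarged cone.

Adding (7), (8), and a nonnegative constant gives $(1+\epsilon)\theta-F_w$. Lemma 1(b) completes the proof. □

### 4.2 Lower Bound Analysis

The perturbations used in Theorem 1 can be much smaller than $\epsilon\theta$. We now need perturbations of order $\theta$, and we obtain them by sampling a signed density.

**Proposition 3.** *Assume (H), and let $n\ge2$, $0<\theta\le1$, $0\le\epsilon\le1/(48n^3)$, and $0<\beta<1$. With probability at least $1-\beta$,*

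$$
L(\theta,\epsilon)\ge c\big(N+\min\{\theta^{-n/2},N^{n/4}\}\big),
$$

*where $c>0$ depends only on $n,f_0,\beta$.*

*Proof.* Every set satisfying (1) is bounded and has dimension $N-1$. A polyhedron with $r$ inequalities has dimension at most $r$ modulo its lineality space. Hence $L(\theta,\epsilon)\ge N-1$.

Let $q=\lfloor c_1\min\{\theta^{-1/2},N^{1/4}\}\rfloor$, with $c_1>0$ small. If $q=0$, the dimension bound suffices, so assume $q\ge1$. Put

$$
\alpha=\frac{\theta}{2n^2},\qquad\tau=\frac\alpha{24n}=\frac\theta{48n^3}.
$$

Let $\rho$ be the trapezoidal function that vanishes outside $(0,4)$, equals $1$ on $[1,3]$, and is linear on $[0,1]$ and $[3,4]$. For $x\subseteq U$, let $\lambda_{i,1}$ be the sum of the symmetric tents of height $1$ over the intervals $I_l$ with $x_{i,l}=1$. Put $\lambda_{i,0}=\rho-\lambda_{i,1}\ge0$, and define

$$
\Phi_x(t)=\sum_{y\in\{0,1\}^n}\Big(\theta-\tau-\alpha\big(\textstyle\sum_iy_i-1\big)^2\Big)\prod_i\lambda_{i,y_i}(t_i).
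$$

The products are nonnegative and sum to at most one. Therefore

$$
0\le\Phi_x\le\theta-\tau,\qquad\Phi_x(t^a)=\theta-\tau-\alpha(|a\cap x|-1)^2.
$$

Expanding the square, and writing $\rho_l=\rho(t_l)$, gives

$$
\Phi_x=(\theta-\tau-\alpha)\prod_l\rho_l+\alpha\sum_i\lambda_{i,1}\prod_{l\ne i}\rho_l-2\alpha\sum_{i<j}\lambda_{i,1}\lambda_{j,1}\prod_{l\ne i,j}\rho_l.
$$

Since $|\rho'|\le1$ and $|\lambda_{i,1}'|\le2q$, the mixed derivative $g_x=\partial_1\cdots\partial_n\Phi_x$ satisfies $|g_x|\le4\theta q^2$. It is supported on $[0,4]^n$, and $\Phi_x(t)=\int_{z\le t}g_x(z)\,dz$.

Set $v_k=g_x(\xi^k)/(Nf(\xi^k))$ for scenarios in $[0,4]^n$, and $v_k=0$ for the others. Let $\Delta_x=\|F_v-\Phi_x\|$. Since $\mathbb EF_v=\Phi_x$, Lemma 2 gives, for each $x$,

$$
\mathbb E\Delta_x\le\frac{4C_n\theta q^2}{f_0\sqrt N}\le\frac{4C_nc_1^2}{f_0}\,\theta.
$$

Call $x$ good if $\Delta_x\le\tau/2$. Choose $c_1$ so small that $4c_1^2/f_0\le1/2$ and, by Markov's inequality, each $x$ fails to be good with probability at most $\beta2^{-n-1}$. A second application of Markov's inequality shows that, with probability at least $1-\beta$ over the data, the fraction of good $x$ is at least $1-2^{-n-1}$.

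For good $x$, put $w=v-(\sum_kv_k)p^0$, so that $\sum_kw_k=0$. Since $\Phi_x$ vanishes for large $t$, we have $|\sum_kv_k|\le\Delta_x$. Hence $\|F_w-\Phi_x\|\le\tau$, and so $\|F_w\|\le\theta$. Also,

$$
N|w_k|\le4\theta q^2/f_0+\Delta_x\le1.
$$

Thus $p^0+w\in\mathcal D_\theta$. Finally, for every $a$,

$$
0\le(1+\epsilon)\theta-F_w(t^a)-\alpha(|a\cap x|-1)^2\le\epsilon\theta+2\tau\le\frac\alpha{8n}.
$$

Lemmas 1(a) and 3 give $L(\theta,\epsilon)+1\ge c_nq^n$. Combining this with the dimension bound proves the proposition. □

At a fixed confidence level, the Dvoretzky–Kiefer–Wolfowitz radius used in [18] is proportional to the inverse square root of the sample size. At that radius, Propositions 2 and 3 determine the exponent.

**Theorem 2.** *Assume (H). Fix $n\ge2$, $a>0$, and $0<\epsilon\le1/(48n^3)$, and let $\theta_N=aN^{-1/2}$. Then*

$$
\frac{\log L(\theta_N,\epsilon)}{\log N}\longrightarrow\max\Big\{1,\frac n4\Big\}\qquad\text{in probability}.
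$$

*For $n\le3$, moreover, $N-1\le L(\theta_N,\epsilon)\le5N+o(N)$.*

*Proof.* Apply Propositions 2 and 3 with arbitrarily small $\delta$ and $\beta$. For the last statement, take $\delta<1/4$ and use the dimension bound. □

**Remark 1.** For $n\ge5$, some restriction on $\epsilon$ is necessary. Write ranks with $d$ digits in base $B=\lceil(N+2)^{1/d}\rceil$. A *run* is the set of numbers with a given prefix whose next digit is below a given value.

Every initial interval is a disjoint union of at most $d$ runs, and every number lies in at most $dB$ runs. Hence at most $N(dB)^n$ products of runs contain a scenario. Requiring $|(p-p^0)(E)|\le2^n\theta$ for each such product $E$ gives a set of probability vectors between $\mathcal D_\theta$ and $\mathcal D_{(2d)^n\theta}$. Its size is $O(N^{1+n/d})$, which is $o(N^{n/4})$ for large fixed $d$.

## 5 Conclusion

We studied how far the compact reformulation (FR-U) of [18] extends beyond one dimension. Under (H), an exact reformulation in fixed dimension $n\ge3$ has optimal size $\Theta(N^{n/2})$, with high probability, for every sufficiently small radius. At a radius of order $N^{-1/2}$, a fixed relative tolerance $0<\epsilon\le1/(48n^3)$ lowers the optimal exponent to $\max\{1,n/4\}$.

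Three gaps remain. For $n=2$, our bounds on the exact size are of orders $N$ and $N\log N$. The approximate bounds differ by a factor $N^{o(1)}$. They also need not match for radii much smaller than $N^{-1/2}$. The results count inequalities in linear reformulations, and we make no claim about constants, sparsity, or nonlinear reformulations.
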